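# Contextual Bandits and Reinforcement Learning With Best-Action Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A *best-action query* lets an online learner play the action with the highest realized reward in the current round. Bacchiocchi et al. (2026) showed that $k$ queries reduce the regret of a multi-armed bandit to $\widetilde O(T/k)$ when the arms are independent, but not when they are correlated. We study problems with contexts, function approximation, and states.

For contextual bandits with $N$ candidate mean functions of rank $d$, and covariances at most $\kappa$ between arms, we prove that the minimax regret is

$$\Theta\Big(\min\Big\{\sqrt{dT\log N},\ \frac{dT\log N}{k}+\sqrt{d\kappa T\log N}\Big\}\Big).$$

The constants are absolute, and the lower bound holds for $N\ge 2^d\ge 8$, $T\ge 2d\log_2N$ and $k\le T/40$. The method used for multi-armed bandits provably suffers $\Omega(\sqrt T)$ regret here, even without noise. We also obtain $\widetilde O(T/k)$ regret for every problem in which policies adaptively read independent finite-valued random variables. For tabular MDPs, we give a polynomial-time algorithm with the optimal leading term $\widetilde O(H^2SAT/k)$.

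## 1 Introduction

*Contextual bandits* and *Markov decision processes* (MDPs) are the standard models of learning from bandit feedback when the right action depends on the situation. In both, the regret over $T$ rounds grows as $\sqrt T$.

Russo et al. (2024) introduced *best-action queries* to model a scarce expert. In $k$ rounds of its choice, the learner is told which action is best in that round. Their main example is content moderation with a limited number of human reviews. Under full feedback, they proved that the regret drops to order $T/k$. Bacchiocchi et al. (2026) studied bandit feedback. They obtained $\widetilde O(nT/k)$ regret for $n$ independent arms, and an $\Omega(\sqrt{T-k})$ lower bound for correlated arms.

These bandit results compete with one fixed arm, whereas a moderation system must decide each post from its content. Their upper bound also relies on a variance-aware learner, and with general function classes small variance does not imply small regret (Jia et al., 2024). This leads to the following question:

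> *Do best-action queries still beat $\sqrt T$ when the learner must generalize across contexts or plan across states?*

We show that they do, and we find the optimal rates.

We start with an obstacle. A contextual learner that discards what it sees in query rounds, as the algorithm of Bacchiocchi et al. does, has $\Omega(\sqrt T)$ regret even with $k=T/2$.

Our main result is an algorithm that overcomes this obstacle, together with a matching lower bound. Contexts and noise distributions may be chosen adaptively, only the mean rewards are modeled, and no eluder dimension appears. The algorithm lets unpopular hypotheses bet that a query will outperform the greedy arm. If they are right, they gain weight quickly. If they are wrong, their winnings are covered by the extra reward that queries give the learner. The bound also describes the whole transition from independent to arbitrarily correlated arms.

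We then consider reinforcement learning. Policies share states, so their returns can be strongly correlated. Nevertheless, the rate $T/k$ holds, because the learner observes the variables that cause the correlation. Table 1 lists the results.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Contextual, rank $d$ | $O\big(\frac{dT\log N}{k}+\sqrt{d\kappa T\log N}\big)$ | the same |
| Linear, $\kappa=0$ | $\widetilde O(d^2T/k)$ | $\Omega(d^2T/k)$ |
| Independent sources with $L$ values in total | $\widetilde O(LT/k)$ | $\Omega(LT/k)$ |
| Tabular MDP | $\widetilde O(H^2SAT/k+H^4S^2A)$ | $\Omega(H^2SAT/k)$ |

*Table 1: Worst-case regret. The lower bounds apply when $k\le T/40$ and they are below the rate without queries.*

Our contextual algorithm enumerates the function class and must know $\kappa$. Whether an oracle-efficient algorithm attains the same rate remains open.

### 1.1 Related Works

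**Queries and probes.** Di Gregorio et al. (2026) study a limited number of noisy comparisons in full-feedback convex optimization. Bhaskara et al. (2023) and Guan (2026) study bandits without contexts in which several arms are probed in every round. Guan updates a capital multiplicatively by the difference between a probed maximum and a separate sample of an anchor arm. Our bet on queries uses a signal of the same form. To our knowledge, best-action queries were not previously known to beat $\sqrt T$ in contextual bandits or MDPs.

**Contextual bandits.** Regret $O(\sqrt{dT\log N})$ is attainable without queries (Foster et al., 2020; Zhu et al., 2022). Our exploration modifies the reweighted optimal design of Zhu et al., with variance weights in the spirit of Foster and Krishnamurthy (2021). Our bonuses resemble those of Zhang (2022), and were found through the duality between Bayesian and worst-case analyses (Lattimore and György, 2021). The instance in Section 3 comes from Wei et al. (2020) and Jia et al. (2024).

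**Reinforcement learning.** Merlis (2024) gives lookahead to both the learner and the benchmark in every episode, which is a different problem. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) use the Hellinger distance to prove $\sqrt T$ bounds for adaptive probing. Wang et al. (2024) use it for variance-dependent bounds. Estimating differences between policies appears in Wang et al. (2023) and Narang et al. (2024). Our tabular planner is a variant of those of Zanette and Brunskill (2019) and Simchowitz and Jamieson (2019). The new part there is the analysis with queries.

## 2 Contextual Bandits With Best-Action Queries

There are $n\ge2$ arms, $T$ rounds, and a budget of $k\in[T]$ queries.

> **Protocol 1.** In each round $t$:
> 1. Based on the past, the environment picks a context $x_t$ and a distribution on $[0,1]^n$. It reveals $x_t$ and draws a hidden reward vector $X_t$ from the distribution.
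> 2. The learner either picks an arm $I_t$ or spends a query. In the latter case it plays an arm $I_t\in\arg\max_aX_{t,a}$ named by the oracle.
> 3. The learner receives and observes $X_{t,I_t}$.

Let $\mu_t(a)$ be the mean of $X_{t,a}$ under the distribution of round $t$. The regret is

$$R_{T,k}=\mathbb E\sum_{t\le T}\Big(\max_a\mu_t(a)-X_{t,I_t}\Big).$$

The learner knows a class $\mathcal F$ of $N\ge2$ functions $f(x,a)\in[0,1]$, and numbers $d\ge1$, $\zeta\in[0,1/10]$ and $\kappa\in[0,1/4]$ with the following properties.

- **Rank.** For each $x$, the vectors $f(x,\cdot)$, $f\in\mathcal F$, span a space of dimension at most $d$. One can always take $d=n$.
- **Accuracy.** Some fixed $f^\star\in\mathcal F$ satisfies $|\mu_t(a)-f^\star(x_t,a)|\le\zeta$ for all $t$ and $a$. The realizable case is $\zeta=0$.
- **Correlation.** Under the distribution of each round, $\mathrm{Cov}(X_{t,a},X_{t,b})\le\kappa$ for $a\ne b$. Independent arms have $\kappa=0$, while $\kappa=1/4$ is no restriction.

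All our algorithms query independently in each round with probability

$$\varepsilon:=k/(2T)\le 1/2,$$

and stop querying when the budget runs out. We may ignore this stopping rule in the analysis.

**Lemma 2.1.** *Enforcing the budget increases the regret by at most $5T/k$.*

*Proof.* By the Chernoff bound, more than $k$ queries are requested with probability at most $e^{-k/6}$. The realized regret lies in $[-T,T]$, and $2Te^{-k/6}\le5T/k$. ∎

## 3 When Extra Reward Is Not Enough: Learners That Discard Query Feedback

For multi-armed bandits, it suffices to collect the reward of a query and ignore its outcome. With contexts this fails. An arm may be bad in every context but one. Testing it everywhere is expensive, and so is missing the exception.

**Proposition 3.1.** *Let $T=m^2$ and $k\le T/2$. There is a realizable problem with two arms, deterministic rewards and $N=m+1$ on which every learner that ignores the observations from query rounds has worst-case regret at least $\sqrt T/8$.*

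The proof is in Appendix A. On this problem, the algorithm of the next section has regret $O(T\log T/k)$.

## 4 Best-Action Queries in the Contextual Setting

This section is organized as follows.

- Section 4.1 bounds the variance of an arm by the gain of a query.
- Section 4.2 describes the algorithm.
- Section 4.3 proves its regret bound.
- Section 4.4 gives the lower bound.

### 4.1 The Gain of a Query Controls the Variance

Fix a round and condition on the past, the context and the reward distribution. We drop $t$ and $x_t$ from the notation, and a subscript $\star$ refers to $f^\star$. Let

$$M=\max_aX_a,\qquad g=\mathbb EM-\max_a\mu(a)\ge0,\qquad \gamma=g+\kappa+3\zeta .$$

Thus a query has regret $-g$. For $f\in\mathcal F$, let

$$\Delta_f(c)=\max_af(a)-f(c),\qquad V_f(c)=\Delta_f(c)+\min_{b\ne c}\Delta_f(b).$$

One of the two terms in $V_f(c)$ is zero, so $V_f(c)\le1$. The true gap of arm $c$ is within $2\zeta$ of $\Delta_\star(c)$. The next lemma adapts the variance inequality of Bacchiocchi et al.

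**Lemma 4.1.** *For every arm $c$ and $y\in[0,1]$,*
$$\mathbb E(X_c-y)^2\le V_\star(c)+(f^\star(c)-y)^2+2\gamma .$$

*Proof.* For $b\ne c$ we have $(X_b-X_c)^2\le(M-X_b)+(M-X_c)$. Hence

$$\mathrm{Var}(X_c)\le \mathbb E(X_b-X_c)^2+2\kappa\le\Delta_\star(b)+\Delta_\star(c)+2g+4\zeta+2\kappa .$$

Minimize over $b$ and add $(\mu(c)-y)^2\le(f^\star(c)-y)^2+2\zeta$. ∎

### 4.2 A Betting Algorithm

The algorithm has a parameter $\alpha\in(0,\varepsilon/24]$, and we set $\eta=2^{-20}\alpha/d$. It keeps a positive probability vector $w$ on $\mathcal F$. We write $\mathbb E_f$ and $\mathbb E_{f'}$ for averages over independent draws from $w$. In each round, define

$$G(a)=\mathbb E_f\Delta_f(a),\qquad \bar a\in\arg\min_aG(a),\qquad \rho_f=\Delta_f(\bar a),\qquad r=G(\bar a)=\mathbb E_f\rho_f .$$

So $\rho_f$ is the regret of the greedy arm $\bar a$ according to $f$. Let $\mathcal S=\{f:\rho_f>r/\alpha\}$. Markov's inequality gives $w(\mathcal S)\le\alpha$. The round has *type I* if $\mathbb E_f[\rho_f\mathbf 1\{f\in\mathcal S\}]\ge r/2$, and *type II* otherwise.

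**Type I.** Here a small minority accounts for most of the estimated regret. We do not explore on its behalf, and instead let it bet on the queries. If $Y$ is the observed reward, set

$$B_f=\begin{cases}(Y-f(\bar a))/\varepsilon&\text{after a query,}\\ -(Y-f(\bar a))/(1-\varepsilon)&\text{after playing }\bar a,\end{cases}$$

$$y_f=4\eta\rho_f+8\eta\,\mathbf 1\{f\in\mathcal S\}\,(B_f-\rho_f+\kappa'),\qquad \kappa'=\kappa+5\zeta .$$

The baseline $f(\bar a)$ cancels in expectation, whether or not $f$ is correct.

**Type II.** Here $r>0$, and we explore. Let

$$s(c)=\mathbb E_fV_f(c)+r/\alpha,\qquad \omega(c)=\frac1{G(c)s(c)} .$$

By the theorem of Kiefer and Wolfowitz (1960), every subspace of $\mathbb R^n$ of dimension at most $d$ admits a distribution $\nu$ on $[n]$ such that $\max_az(a)^2\le d\sum_c\nu(c)z(c)^2$ for all its vectors $z$. After rescaling coordinates, we obtain $\nu$ with

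$$\max_a\omega(a)z(a)^2\le d\sum_c\nu(c)\omega(c)z(c)^2\qquad\text{for all }z\in\mathrm{span}(\mathcal F).\tag{1}$$

Set $p(c)=\nu(c)r/G(c)$ for $c\ne\bar a$, and put the remaining mass on $\bar a$. Write $\mathbb E_c$ for the average over $c\sim p$. Then

$$p(c)\ge\nu(c)r/G(c)\ \text{ for all }c,\qquad \mathbb E_cG(c)\le2r.\tag{2}$$

Let $\Phi_c(z)=z^2/(s(c)+|z|)$, which is convex in $z$. Define

$$\beta_f(c)=\mathbb E_{f'}\frac{f(c)-f'(c)}{s(c)+|f(c)-f'(c)|},\qquad J(c)=\mathbb E_{f,f'}\Phi_c\big(f(c)-f'(c)\big),$$

$$K_f(c)=\mathbb E_{f'}\Big[\beta_{f'}(c)^2\big(V_f(c)+(f(c)-f'(c))^2\big)\Big],\qquad J=\mathbb E_cJ(c),\qquad \lambda=\frac{16\eta r}{J}.$$

The number $\beta_f(c)$ is the stake of $f$ on arm $c$. The number $K_f(c)$ is the second-order cost of all the stakes if $f$ is correct, and we refund it to $f$. After playing $c$ and observing $Y$, set

$$u_f=\lambda\beta_f(c)(Y-f(c))+b_f(c),\qquad b_f(c)=\eta\Delta_f(c)+2\lambda^2K_f(c)+\lambda\zeta|\beta_f(c)| .$$

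> **Algorithm 1.** Start with $w$ uniform. In each round, query with probability $\varepsilon$.
> 1. In type I, play $\bar a$ if there is no query. In either case, multiply each $w(f)$ by $1+y_f$.
> 2. In type II, leave $w$ unchanged if there is a query. Otherwise play $c\sim p$ and multiply each $w(f)$ by $e^{u_f}$.
> 3. Normalize $w$.

### 4.3 The Regret Bound

Let $w^+$ be the updated weights, and let $\mathcal G=\mathbb E\log\big(w^+(f^\star)/w(f^\star)\big)$. We show that regret forces the weight of $f^\star$ to grow.

**Lemma 4.2.** *In a round of type I, $\mathcal G\ge\eta(\rho_\star-24\alpha\gamma)$.*

*Proof.* Since $|B_f|\le1/\varepsilon$ and $\eta\le2^{-20}\varepsilon$, we have $|y_f|\le1/2$. Every $B_f$ has the same mean $\xi=\mathbb E(M-X_{\bar a})$, and $|\xi-\rho_\star-g|\le2\zeta$. Therefore

$$\xi\le\rho_\star+\gamma\le\xi+\kappa'\le\rho_\star+3\gamma .$$

By Jensen's inequality and the definition of type I,

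$$\mathbb E\log\mathbb E_f(1+y_f)\le4\eta r-8\eta\,\mathbb E_f[\rho_f\mathbf 1\{f\in\mathcal S\}]+8\eta\, w(\mathcal S)(\xi+\kappa')\le8\eta\alpha(\rho_\star+3\gamma).$$

As $8\alpha\le2$, it remains to show that $\mathbb E\log(1+y_\star)\ge3\eta\rho_\star$. We use $\log(1+y)\ge y-y^2$. If $f^\star\notin\mathcal S$, then $y_\star=4\eta\rho_\star$ and the claim follows.

If $f^\star\in\mathcal S$, then $\rho_\star>0$, so $V_\star(\bar a)=\rho_\star$. Lemma 4.1 gives $\mathbb E(X_{\bar a}-f^\star(\bar a))^2\le\rho_\star+2\gamma$. Since $M-X_{\bar a}\in[0,1]$,

$$\mathbb E(M-f^\star(\bar a))^2\le2\xi+2(\rho_\star+2\gamma)\le4\rho_\star+6\gamma .$$

Hence $\mathbb EB_\star^2\le8(\rho_\star+\gamma)/\varepsilon$. Now $y_\star=8\eta B_\star+4\eta(2\kappa'-\rho_\star)$ and $\kappa'\le\min\{1,2\gamma\}$, so

$$\mathbb Ey_\star^2\le128\eta^2\,\mathbb EB_\star^2+32\eta^2(8\gamma+\rho_\star)\le2^{11}\eta^2(\rho_\star+\gamma)/\varepsilon\le\eta(\rho_\star+\gamma).$$

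Together with $\mathbb Ey_\star\ge4\eta\rho_\star+8\eta\gamma$, this proves the claim. ∎

For type II, we first show that the hypotheses disagree enough on the arms played.

**Lemma 4.3.** *In a round of type II, $J\ge2^{-11}\alpha r/d$. Consequently $\lambda\le1/32$.*

*Proof.* Call $f$ *moderate* if $r/4\le\rho_f\le r/\alpha$. By the definition of type II, $\mathbb E_f[\rho_f\mathbf 1\{f\text{ moderate}\}]\ge r/4$. Let $z_f=f-\mathbb E_{f'}f'$. Convexity gives $J\ge\mathbb E_f\mathbb E_c\Phi_c(z_f(c))$. It therefore suffices to prove that

$$\mathbb E_c\Phi_c(z_f(c))\ge\frac{\alpha\rho_f}{512d}\qquad\text{for every moderate }f.\tag{3}$$

Fix a moderate $f$, write $z=z_f$, and let $\Lambda=\max_c\omega(c)z(c)^2$. Since $G(c)\le s(c)$, we have $|z(c)|\le\sqrt\Lambda\,s(c)$. By (2) and (1),

$$\mathbb E_c\Phi_c(z(c))\ge\frac r{1+\sqrt\Lambda}\sum_c\nu(c)\omega(c)z(c)^2\ge\frac rd\cdot\frac\Lambda{1+\sqrt\Lambda}.\tag{4}$$

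Let $a\ne\bar a$ maximize $f$. Then

$$z(a)-z(\bar a)=\rho_f+G(a)-r\ge\max\{\rho_f,\,G(a)/4\}.$$

For every $f'$, both $V_{f'}(a)$ and $V_{f'}(\bar a)$ are at most $\Delta_{f'}(a)+\Delta_{f'}(\bar a)$. So $s(a)$ and $s(\bar a)$ are at most $2G(a)+r/\alpha$. As $G(\bar a)\le G(a)$, we get

$$\Lambda\ge\frac{\max\{\rho_f,G(a)/4\}^2}{4G(a)\,(2G(a)+r/\alpha)} .$$

If $2G(a)\ge r/\alpha$, this is at least $1/256$. Otherwise it is at least $\alpha\rho_f/(32r)$. In both cases $\Lambda\ge\Lambda_0:=\alpha\rho_f/(256r)$, and $\Lambda_0\le1$. The right side of (4) increases with $\Lambda$, so it is at least $r\Lambda_0/(2d)$. This is (3). ∎

**Lemma 4.4.** *In a round of type II,*
$$\mathcal G\ge(1-\varepsilon)\,\eta\,\big(\mathbb E_c\Delta_\star(c)-2\alpha\gamma-2^{11}\sqrt d\,\zeta\big).$$

*Proof.* Condition on there being no query. Since $|\mu(c)-f^\star(c)|\le\zeta$,

$$\mathbb Eu_\star\ge\eta\,\mathbb E_c\Delta_\star(c)+2\lambda^2\,\mathbb E_cK_\star(c).\tag{5}$$

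We now bound the normalizing constant. Symmetry between $f$ and $f'$, and Jensen's inequality, give

$$\mathbb E_f\beta_f(c)=0,\qquad\mathbb E_f[\beta_f(c)f(c)]=\frac{J(c)}2,\qquad\mathbb E_f\beta_f(c)^2\le\frac{J(c)}{s(c)}.\tag{6}$$

Also $|\beta_{f'}(c)|\le1/(s(c)+1)$, so $\beta_{f'}(c)^2z^2\le\Phi_c(z)$ for $|z|\le1$. Combining this with (6) and $\mathbb E_fV_f(c)\le s(c)$ yields $\mathbb E_fK_f(c)\le2J(c)$.

Put $v=\lambda^2\,\mathbb E_c\mathbb E_f\beta_f(c)^2$. As $s(c)\ge r/\alpha$,

$$v\le\lambda^2J\alpha/r=16\lambda\eta\alpha\le\eta\alpha/2 .$$

By (2) and Cauchy–Schwarz,

$$\mathbb E_c\mathbb E_fb_f(c)\le2\eta r+4\lambda^2J+\zeta\sqrt v .$$

Since $K_f(c)\le2$ and $\lambda\le1/32$, we have $0\le b_f(c)\le1/2$ and $|u_f|\le1$. Hence

$$e^{u_f}\le1+u_f+u_f^2\le1+\lambda\beta_f(c)(Y-f(c))+2b_f(c)+2\lambda^2\beta_f(c)^2(Y-f(c))^2 .$$

Average over $f$, $c$ and $Y$, using (6) for the linear term and Lemma 4.1 for the last term. Since $\log x\le x-1$,

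$$\mathbb E\log\mathbb E_fe^{u_f}\le-\frac{\lambda J}2+4\eta r+8\lambda^2J+2\zeta\sqrt v+2\lambda^2\,\mathbb E_cK_\star(c)+4\gamma v .$$

The first three terms have nonpositive sum, because $\lambda J=16\eta r$ and $\lambda\le1/32$. Moreover, $4\gamma v\le2\eta\alpha\gamma$ and $2\sqrt v\le\sqrt{2\eta\alpha}\le2^{11}\eta\sqrt d$. Subtracting from (5) cancels $K_\star$ and proves the lemma. ∎

**Theorem 4.5.** *With $\alpha=\min\{\varepsilon/24,\sqrt{d\log N/(\kappa T)}\}$, Algorithm 1 satisfies*

$$R_{T,k}=O\Big(\frac{dT\log N}k+\sqrt{d\kappa T\log N}+\sqrt d\,\zeta T\Big).$$

*The constant is absolute, and the oracle may break ties arbitrarily.*

*Proof.* In type I, let $p$ be the point mass at $\bar a$. The regret of a round is at most $(1-\varepsilon)\mathbb E_c\Delta_\star(c)+2\zeta-\varepsilon g$. By Lemmas 4.2 and 4.4, and since $24\alpha\le\varepsilon$, this is at most

$$\frac{\mathcal G}\eta+24\alpha\gamma-\varepsilon g+2^{12}\sqrt d\,\zeta\le\frac{\mathcal G}\eta+24\alpha\kappa+2^{13}\sqrt d\,\zeta .$$

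The weight of $f^\star$ starts at $1/N$ and never exceeds $1$, so the expectations of $\mathcal G$ sum to at most $\log N$. With Lemma 2.1,

$$R_{T,k}\le\frac{2^{20}d\log N}\alpha+24\alpha\kappa T+2^{13}\sqrt d\,\zeta T+\frac{5T}k .$$

Substituting $\alpha$ completes the proof. ∎

Infinite classes are handled by covering.

**Corollary 4.6.** *Let $\kappa=0$.*

1. *Suppose $\mu_t(a)=\langle\theta,\phi(x_t,a)\rangle$, with $\theta$ and the known features in the unit ball of $\mathbb R^d$. Then regret $O(d^2T\log(3T)/k)$ is attainable.*
2. *Suppose $n$ is fixed and the mean function lies in a class of sup-norm metric entropy $O(\zeta^{-q})$ at scale $\zeta$. Then regret $O(Tk^{-1/(q+1)})$ is attainable.*

*Proof.* For part 1, map rewards and functions by $y\mapsto(y+1)/2$ and take a $1/(10T)$-net of the ball. The rank is at most $d+1$, and $\log N=O(d\log(3T))$. For part 2, take a cover at scale $\zeta=k^{-1/(q+1)}/10$. ∎

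### 4.4 A Matching Lower Bound

As in Bacchiocchi et al., we use Bernoulli rewards with means close to $1$, so that a query gains little. We add dummy arms that the oracle prefers in ties, so that a query also reveals little. Finally, we hide several parameters in each context.

**Theorem 4.7.** *Let $m,b\ge1$ and $h\ge2$ be integers with $\Psi:=mhb^2\le T$, and let $k\le T/40$. There is a class of $h^{mb}$ functions, with $2h^b$ arms and rank at most $b(h-1)+2$, such that every learner has*

$$R_{T,k}=\Omega\Big(\min\Big\{\sqrt{\Psi T},\ \frac{\Psi T}k+\sqrt{\Psi\kappa T}\Big\}\Big)$$

*on some realizable instance with covariances at most $\kappa$. When $\kappa=0$, the arms are independent and Bernoulli.*

The proof is in Appendix B. Three choices of parameters are of interest.

- For $d\ge3$ and $N\ge2^d$, take $h=2$, $b=d-2$ and $m=\lfloor\log_2N/b\rfloor$. Then $\Psi=\Theta(d\log N)$. With Theorem 4.5 and the known $O(\sqrt{dT\log N})$ bound, this gives the minimax rate in the abstract.
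- Taking $m=1$, $h=2$ and $b=d-2$ gives $\Psi=\Theta(d^2)$ for linear bandits.
- For $N\ge n\ge4$ with $n$ even, take $b=1$, $h=n/2$ and $m=\lfloor\log N/\log h\rfloor$. Then $\Psi=\Theta(n\log N/\log n)$ with only $n$ arms.

## 5 Best-Action Queries in Reinforcement Learning

Two policies that pass through the same noisy state can have constant covariance, and then Theorem 4.5 gives no improvement. We now show that shared noise is harmless when the learner observes it. In this section, regret is measured against the policy with the highest expected reward.

### 5.1 Policies That Read Independent Sources

Each round draws independent *sources* $Z_1,\dots,Z_m$ from a fixed unknown law $P=\bigotimes_iP_i$. Source $i$ takes $L_i$ values, and $L=\sum_iL_i$. A policy $\pi$ in a finite set $\Pi$ is a decision tree that adaptively reads some of the sources. The learner observes this transcript, and the reward $r_\pi(Z)\in[0,1]$ is a known function of it. A query plays a policy maximizing $r_\pi(Z)$.

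This model includes semi-bandits with arbitrary nonlinear rewards, cascading bandits and Pandora's box. It also includes factored MDPs, with one source for each stage, factor and parent configuration.

Let $D(P,Q)=\frac12\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ be the squared Hellinger distance. Writing $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and applying Cauchy–Schwarz gives

$$|\mathbb E_QY-\mathbb E_PY|\le2\sqrt{2D(P,Q)\,\mathbb E_PY^2}+2\|Y\|_\infty D(P,Q).\tag{7}$$

Let $D_\pi(P,Q)$ be the same distance between the transcript laws of $\pi$. Let $\pi\vee\pi'$ be the tree that runs both policies on the same $Z$. The next lemma says that such a joint run is no more informative than two separate runs.

**Lemma 5.1.** *For product laws $P$ and $Q$, we have $D_{\pi\vee\pi'}(P,Q)\le D_\pi(P,Q)+D_{\pi'}(P,Q)$.*

*Proof.* Write $\sqrt{P_iQ_i}=c_iF_i$, where $c_i\in[0,1]$ and $F_i$ is a distribution. Let $I_\pi(Z)$ be the set of sources read by $\pi$. Summing over the leaves of the tree gives

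$$D_\pi(P,Q)=\mathbb E_{Z\sim\otimes_iF_i}\Big[1-\prod_{i\in I_\pi(Z)}c_i\Big].$$

The law $\bigotimes_iF_i$ does not depend on the tree. Now use $I_{\pi\vee\pi'}=I_\pi\cup I_{\pi'}$ and the subadditivity of $I\mapsto1-\prod_{i\in I}c_i$. ∎

A *confidence scheme* maps past policies and transcripts to a nonempty compact set of product laws. Let $\mathcal C_j$ be its set before the $j$-th run. We say the scheme has *width* $\mathcal W$ if, for every adaptive sequence of at most $T$ policies $\pi_j$, all its sets contain $P$ with probability at least $1-1/T$, and

$$\mathbb E\sum_j\mathbf 1\{P\in\mathcal C_j\}\max_{Q\in\mathcal C_j}D_{\pi_j}(P,Q)\le\mathcal W .$$

Ordinary optimism turns such a scheme into regret of order $\sqrt{\mathcal WT}$. With queries, we apply optimism to differences between policies.

> **Algorithm 2.** In each round, build $\mathcal C$ from the rounds without queries.
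> 1. Pick any $Q^0\in\mathcal C$ and a policy $\pi^0$ that is optimal for $Q^0$.
> 2. Pick $(Q^1,\pi^1)\in\mathcal C\times\Pi$ maximizing $\mathbb E_Q[r_\pi-r_{\pi^0}]$.
> 3. Query with probability $\varepsilon$. Otherwise play $\pi^0$ or $\pi^1$ with equal probability.

**Theorem 5.2.** *With a scheme of width $\mathcal W$, Algorithm 2 has $R_{T,k}\le(96\mathcal W+6)T/k$. A scheme with $\mathcal W=O(L\log^2(2LT))$ always exists.*

*Proof.* Consider a round with $P\in\mathcal C$. Let $\Delta^0,\Delta^1$ be the true gaps of the two policies, and put

$$Y=r_{\pi^1}-r_{\pi^0},\qquad y=\mathbb E_P|Y|,\qquad W=\sum_{j\in\{0,1\}}\max_{Q\in\mathcal C}D_{\pi^j}(P,Q).$$

The variable $Y$ is a function of the transcript of $\pi^0\vee\pi^1$. By (7) and Lemma 5.1, every $Q\in\mathcal C$ satisfies

$$|\mathbb E_QY-\mathbb E_PY|\le \delta:=2\sqrt{2Wy}+2W .$$

Step 2 gives $\Delta^0\le\mathbb E_{Q^1}Y\le\Delta^0-\Delta^1+\delta$, so $\Delta^1\le\delta$. Step 1 gives $\Delta^0-\Delta^1\le\mathbb E_{Q^0}Y+\delta\le\delta$, so $\Delta^0\le2\delta$.

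A query earns at least $\max\{r_{\pi^0},r_{\pi^1}\}=(r_{\pi^0}+r_{\pi^1}+|Y|)/2$. The regret of the round is therefore at most

$$\frac{3\delta}2-\frac{\varepsilon y}2=3\sqrt{2Wy}+3W-\frac{\varepsilon y}2\le\frac{12W}\varepsilon .$$

Each of the two policies is played with probability at least $1/4$, so the expected sum of $W$ over such rounds is at most $4\mathcal W$. Rounds with $P\notin\mathcal C$ contribute at most $1$ in expectation. Lemma 2.1 now gives the bound. The scheme is constructed in Appendix C. ∎

Independent Bernoulli arms are a special case with $L=2n$. By Theorem 4.7, the worst-case dependence on $L$ is thus optimal up to logarithms.

### 5.2 The Optimal Rate for Tabular MDPs

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state. In each episode, every triple $i=(h,s,a)$ independently draws a reward and a next state $(R_i,S_i')\in[0,1]\times[S]$ from a fixed unknown law. A query plays a policy with the largest realized return in that episode. Here we can allow real-valued rewards, use polynomial time, and obtain the optimal leading term.

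**Theorem 5.3.** *A polynomial-time algorithm has*

$$R_{T,k}=O\Big(\Big(\frac{H^2SAT}k+H^4S^2A\Big)\log^2(2SAHT)\Big).$$

*Conversely, suppose that $A\ge2$, $T\ge SAH$, $k\le T/40$, and that $S$ and $H/\log S$ exceed an absolute constant. Then every learner has regret $\Omega(\min\{\sqrt{H^3SAT},\,H^2SAT/k\})$ on some MDP.*

For $S=H=1$, this recovers the $\widetilde O(nT/k)$ bound of Bacchiocchi et al. The proof, in Appendix C, rests on two facts. To first order, estimation error matters only where the learner's policy and the optimal policy differ. The variance on exactly those triples is controlled by the gain of a query and the learner's gap.

## A Omitted Proofs of Section 3

**Proof of Proposition 3.1.** Present the contexts $1,\dots,m$ in blocks of $m$ rounds. Arm 1 always pays $1/2$. Under $f_0$, arm 2 always pays $0$. Under $f_j$, it pays $1$ in context $j$ and $0$ elsewhere. No round has negative regret.

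Under $f_0$, let $e_j$ be the probability that the learner plays arm 2 without a query in block $j$. Let $k_j$ be its expected number of queries in that block. The regret under $f_0$ is at least $\frac12\sum_je_j$.

Under $f_j$, the learner makes the same decisions as under $f_0$ until the first such play in block $j$. Its regret is therefore at least $\frac12(m-k_j-me_j)$. The average over $j$ is at least $m/4-\frac12\sum_je_j$. The two bounds sum to $m/4$, so some instance has regret at least $m/8$. ∎

## B Omitted Proofs of Section 4

**Proof of Theorem 4.7.**

*The instances.* Fix $p\in[\Psi/(16T),1/2]$ and put $\Delta=\frac18\sqrt{\Psi p/T}\le p/2$. Contexts cycle through $[m]$, so context $x$ occurs $\tau_x\le2T/m$ times. There are $h^b$ *candidates* $a\in[h]^b$ and $h^b$ *dummies*. The oracle breaks ties in a fixed order with dummies first.

Draw $\theta\in[h]^{m\times b}$ uniformly. In context $x$, the *score* $\sigma$ of a candidate $a$ is the fraction of coordinates $i$ with $a_i=\theta_{x,i}$. Its reward is Bernoulli with mean $1-p+\Delta\sigma$. We use two versions of the joint law.

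- **Independent version.** Dummies are Bernoulli with mean $1-p$, and all arms are independent. Here $g\le p$.
- **Correlated version.** Draw $U$ uniformly from $[0,1]$. A candidate pays $\mathbf 1\{U\ge p-\Delta\sigma\}$. Odd dummies pay $\mathbf 1\{U\ge p-\Delta/2\}$. Even dummies pay $1$ exactly when $U\in[p-\Delta,p-\Delta/2)\cup[p,1]$. The oracle always returns a dummy, $g=0$, and all covariances are at most $p$.

*Information.* Fix $(x,i)$ and all other entries of $\theta$. Let $\mathbb P_j$ be the law of the history when $\theta_{x,i}=j$. Include the value $j=0$, which no candidate matches. Let $T_j$ count the rounds without a query in which the context is $x$ and a candidate with $a_i=j$ is played.

For Bernoulli laws, $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$. So each round counted by $T_j$ contributes at most $\ell:=4\Delta^2/(b^2p)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. Other rounds without a query contribute nothing.

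In the correlated version, queries contribute nothing. In the independent version, their feedback is determined by the dummies unless all dummies pay $0$. This has probability at most $2^{-h^b}$, and only $h^{b-1}$ candidates change law. By data processing, a query in context $x$ contributes at most $2^{-h^b}h^{b-1}\ell\le\ell/h$. The chain rule gives

$$\frac1h\sum_{j=1}^h\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\tau_x\ell}h\le\frac{8T\Delta^2}{\Psi p}=\frac18 .$$

By the inequalities of Pinsker and Jensen,

$$\frac1h\sum_{j=1}^h\mathbb E_jT_j\le\frac{\tau_x}h+\frac{\tau_x}4\le\frac{3\tau_x}4 .$$

*Regret.* Give dummies score zero. Averaging over $i$ and summing over $x$, the expected total score in rounds without a query is at most $3T/4$. Each such round has regret at least $\Delta(1-\sigma)/2$. The regret, averaged over $\theta$, is therefore at least

$$\frac\Delta2\Big(\frac T4-k\Big)-kg\ge\frac{\sqrt{\Psi pT}}{80}-kg .$$

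In the independent version, choose $p=\min\{1/2,\Psi T/(160k)^2\}$. This is admissible because $k\le T/40$ and $\Psi\le T$. Then $kg\le kp\le\sqrt{\Psi pT}/160$, and the regret is $\Omega(\min\{\sqrt{\Psi T},\Psi T/k\})$.

If $\kappa\ge\Psi/(16T)$, the correlated version with $p=\kappa$ gives regret $\Omega(\sqrt{\Psi\kappa T})$. Otherwise $\sqrt{\Psi\kappa T}\le\Psi\le\min\{\sqrt{\Psi T},\Psi T/k\}$. Taking the better version proves the theorem. ∎

## C Omitted Proofs of Section 5

### C.1 The Confidence Scheme of Theorem 5.2

We use two standard facts.

- The empirical law $\widehat P$ of $j$ samples from a law $P$ on $\ell$ values satisfies $\mathbb P\big(j\,\mathrm{KL}(\widehat P\|P)>\beta\big)\le(j+1)^\ell e^{-\beta}$. This is the method of types. Also, $D\le\mathrm{KL}$.
- The squared Hellinger distance between two sequential laws is at most an absolute constant $C$ times the expected sum, under either law, of the distances between their one-step conditional laws (Jayram, 2009). For a decision tree, this reads $D_\pi(P,Q)\le C\,\mathbb E_P\sum_{i\in I_\pi(Z)}D(P_i,Q_i)$.

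Let $n_i$ be the number of readings of source $i$, and let $\widehat P_i$ be their empirical law. Successive readings are i.i.d., since the decision to read a source is made before seeing it. Put

$$\beta_i=L_i\log(T+1)+\log(mT^2),\qquad\mathcal C=\{Q:\ n_iD(\widehat P_i,Q_i)\le\beta_i\text{ whenever }n_i\ge1\}.$$

By a union bound, $P$ belongs to all these sets with probability at least $1-1/T$. If $P,Q\in\mathcal C$, the triangle inequality for $\sqrt D$ gives $D(P_i,Q_i)\le\min\{1,4\beta_i/n_i\}$. Each reading increases $n_i$ by one, so

$$\mathcal W\le C\sum_i\big(1+4\beta_i(1+\log T)\big)=O(L\log^2(2LT)).\qquad∎$$

### C.2 Proof of Theorem 5.3

We write $\lesssim$ for inequality up to an absolute constant, and $\iota=\log(2SAHT)$.

*The algorithm.* Only episodes without queries provide data. For $i=(h,s,a)$, let $n_i$ be the larger of $1$ and the number of samples of $i$, and put $\ell_i=H^2S\iota/n_i$. Let $\mathbb E_i$ and $\widehat{\mathbb E}_i$ be the true and empirical expectations over $(R_i,S_i')$. Inside these expectations, value functions are evaluated at stage $h+1$ and state $S_i'$. Let $\hat\sigma_i(V)^2$ be the empirical variance of $R+V$.

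Start from $\overline V_{H+1}=\underline V_{H+1}=0$ and write $W=\overline V-\underline V$. For a large absolute constant $c$, compute backward

$$b_i=c\Big(\hat\sigma_i(\overline V)\sqrt{\iota/n_i}+\ell_i+\widehat{\mathbb E}_iW^2/H^2\Big),$$

$$\overline Q_i=\min\{H-h+1,\ \widehat{\mathbb E}_i[R+\overline V]+b_i\},\qquad\underline Q_i=\max\{0,\ \widehat{\mathbb E}_i[R+\underline V]-b_i\}.$$

Unvisited triples have $\overline Q_i=H-h+1$ and $\underline Q_i=0$. Let $\pi$ be greedy for $\overline Q$, and let $\overline V_h(s)$ and $\underline V_h(s)$ be the two values at the action $\pi_h(s)$. Query with probability $\varepsilon$, and otherwise play $\pi$.

*Step 1: optimism.* Let $V^\star,Q^\star$ be the optimal values, let $\pi^\star$ be greedy for $Q^\star$, and let $\sigma_i^2=\mathrm{Var}_i(R+V^\star)$. With probability at least $1-1/T$, at all times and for all visited $i$,

$$|(\widehat{\mathbb E}_i-\mathbb E_i)[R+V^\star]|\lesssim\sigma_i\sqrt{\frac\iota{n_i}}+\frac{H\iota}{n_i},\qquad|\hat\sigma_i(V^\star)-\sigma_i|\lesssim H\sqrt{\frac\iota{n_i}},\qquad D(\widehat P_i,P_i)\lesssim\frac{S\iota}{n_i}.$$

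Here $P_i$ is the next-state law. These bounds follow from Bernstein's inequality, Theorem 10 of Maurer and Pontil (2009), and the method of types. Fix an episode in which they hold.

Suppose that $\underline V\le V^\star\le\overline V$ at stage $h+1$. Then $|\hat\sigma_i(\overline V)-\hat\sigma_i(V^\star)|\le(\widehat{\mathbb E}_iW^2)^{1/2}$. Apply (7) with base law $\widehat P_i$, followed by the AM–GM inequality. For $V\in\{\overline V,\underline V\}$ we obtain

$$|\hat\sigma_i(\overline V)-\sigma_i|\sqrt{\iota/n_i}+|(\widehat{\mathbb E}_i-\mathbb E_i)[V-V^\star]|\lesssim\ell_i+\widehat{\mathbb E}_iW^2/H^2 .$$

The constant does not depend on $c$. So, for large $c$, we have $|(\widehat{\mathbb E}_i-\mathbb E_i)[R+V]|\le b_i$ for both choices of $V$. It follows that

$$e_i:=\overline Q_i-\mathbb E_i[R+\overline V]\ge0,\qquad\underline Q_i\le\mathbb E_i[R+\underline V].$$

Both inequalities also hold for clipped values and unvisited triples. By induction, $\underline V\le V^\star\le\overline V$ at every stage.

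For visited triples we also get $e_i\le2b_i$ and $\overline Q_i-\underline Q_i\le\mathbb E_iW+4b_i$. The inequality $\widehat P\le2P+2(\sqrt{\widehat P}-\sqrt P)^2$ gives $\widehat{\mathbb E}_iW^2\lesssim\mathbb E_iW^2+\ell_i$. Hence

$$\max\{e_i,\ \overline Q_i-\underline Q_i-\mathbb E_iW\}\lesssim\sigma_i\sqrt{\iota/n_i}+\ell_i+\mathbb E_iW^2/H^2 .\tag{8}$$

For unvisited triples, (8) holds because $\ell_i\gtrsim H$.

*Step 2: the error on shared triples cancels.* Let $q_i$ and $q_i^\star$ be the probabilities that $\pi$ and $\pi^\star$ visit $i$. All values lie in $[0,H]$, and $\min\{H,\ell_i\}\le\sqrt{H\ell_i}$. So (8) implies

$$\overline Q_i-\underline Q_i\le(1+O(1/H))\,\mathbb E_iW+O(\sqrt{H\ell_i}).$$

Unroll this along the trajectory $(i_h)$ of $\pi$ and apply Cauchy–Schwarz. We get $W_h(s)^2\lesssim H^2\,\mathbb E^\pi[\sum_{h'\ge h}\ell_{i_{h'}}\mid s_h=s]$, and thus

$$\sum_iq_i\,\mathbb E_iW^2/H^2\lesssim H\sum_iq_i\ell_i .$$

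At the initial state, $\overline V_1=V_1^\pi+\sum_iq_ie_i$ and $\overline V_1\ge V_1^\star+\sum_iq_i^\star e_i$. Since $e_i\ge0$, the gap $\Delta$ of $\pi$ is at most $\sum_i(q_i-q_i^\star)_+e_i$. By (8) and AM–GM,

$$\Delta\le\frac\varepsilon{12H}\sum_i(q_i-q_i^\star)_+\sigma_i^2+O\Big(\frac{H\iota}\varepsilon+H^3S\iota\Big)\sum_i\frac{q_i}{n_i}.\tag{9}$$

*Step 3: queries pay for the remaining variance.* Run $\pi$ and $\pi^\star$ on the same realization. Let $\mathbf 1_i$ and $\mathbf 1_i^\star$ indicate their visits, and let $Y$ be the return of $\pi$ minus that of $\pi^\star$. Put

$$\xi_i=R_i+V^\star_{h+1}(S_i')-Q_i^\star,\qquad\Gamma=\sum_h\big(V_h^\star(s_h)-Q^\star_{i_h}\big),$$

where the sum is along the trajectory of $\pi$. Telescoping gives $\sum_i(\mathbf 1_i-\mathbf 1_i^\star)\xi_i=Y+\Gamma$.

The summands on the left are orthogonal, because the $\xi_i$ are independent and centered, and visits depend only on earlier stages. Next, $\mathbb E|Y|\le2g+\Delta$, where $g$ is the expected best realized return minus $V_1^\star$. Finally, $\mathbb E\Gamma=\Delta$, the terms of $\Gamma$ are nonnegative, and the conditional mean of each tail of $\Gamma$ is at most $H$. Hence $\mathbb E\Gamma^2\le2H\Delta$. Together these facts give

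$$\sum_i(q_i-q_i^\star)_+\sigma_i^2\le\sum_i\mathbb P(\mathbf 1_i\ne\mathbf 1_i^\star)\,\sigma_i^2=\mathbb E(Y+\Gamma)^2\le4Hg+6H\Delta .$$

Substituting in (9), the regret of the episode satisfies

$$(1-\varepsilon)\Delta-\varepsilon g\lesssim\Big(\frac{H\iota}\varepsilon+H^3S\iota\Big)\sum_i\frac{q_i}{n_i}.$$

Triple $i$ is sampled with probability at least $q_i/2$. So the expected sum of $\sum_iq_i/n_i$ over all episodes is $O(SAH\iota)$. Failure of the concentration bounds costs at most $H$, and enforcing the budget costs at most $5HT/k$. This proves the upper bound.

*The lower bound.* We use the layout of Domingues et al. (2021). The learner may wait in the initial state for fewer than $\lfloor H/3\rfloor$ stages. It then descends a deterministic complete binary tree with $\Theta(S)$ leaves. At a leaf, the triple $(h,s,a)$ leads at random to a good or a bad absorbing state. The good state pays $1$ in each of the last $\lfloor H/3\rfloor$ stages, and all other rewards are zero.

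This is a bandit with an even number $n=\Theta(SAH)$ of independent Bernoulli arms, with rewards scaled by $\lfloor H/3\rfloor$. Theorem 4.7 with $m=b=1$ and $\kappa=0$ gives regret $\Omega(H\min\{\sqrt{nT},nT/k\})$, as claimed. ∎
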